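# A SHORT PROOF OF ROSENBLATT'S LIMIT THEOREM FOR THE QUADRATIC DEVIATION OF A DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

Rosenblatt's central limit theorem for the weighted integrated squared error of a two-dimensional kernel density estimate is derived from one variance inequality and a Taylor expansion in one observation. No Poissonization, martingale theory or earlier central limit theorem is used. For densities that are smooth on the whole plane, the proof covers his hypotheses and his entire range of bandwidths. For densities confined to the unit square his statement is false in general, and we give a necessary and sufficient condition for it to hold. The same argument handles his statistic for testing independence, with a corrected centering.

*Key words and phrases.* Density estimates, integrated squared error, quadratic forms, asymptotic normality, Stein's method, test of independence.

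**1. Introduction.** A sample $X_1,\dots,X_n$ of independent observations from a density $f$ on the plane gives rise to the estimate

$$
f_n(x)=\frac1{nb^2}\sum_{j=1}^n w\Big(\frac{x-X_j}{b}\Big),\tag{1}
$$

where $w$ is a weight function and $b=b(n)\to0$ is a bandwidth. Following the one-dimensional work in [2], Rosenblatt [10] studied the statistic

$$
Z_n=b^{-1}\Big\{nb^2\int (f_n-f)^2a\,dx-\int fa\,dx\int w^2\,du\Big\}.\tag{2}
$$

His main theorem asserts that $Z_n$ converges in distribution to the normal law $N(0,\sigma^2)$, where

$$
\sigma^2=2\int\rho^2\,dz\int a^2f^2\,dx,\qquad \rho(z)=\int w(u)w(u+z)\,du.\tag{3}
$$

For symmetric $w$, the integral of $\rho^2$ is the fourfold convolution $w^{(4)}(0)$ that appears in [10]. The value $\sigma=0$ is allowed.

Our purpose is to prove this theorem directly. The standard route, due to Hall [5], passes through a martingale central limit theorem and fourth-order integrals of a $U$-statistic kernel. The proof below needs neither. It regards the statistic as a quadratic form in a sum of independent vectors, and observes that the two quantities governing its normality are quadratic forms of the same kind. A single variance bound therefore controls both. Earlier methods, and what is borrowed from them, are discussed in Section 3.

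The following assumptions will be used. All functions are measurable.

a1. The function $w$ is bounded, vanishes off $[-\frac12,\frac12]^2$, and has integral one.

a2. The density $f$ is bounded, and either (i) it has bounded continuous derivatives of the first and second order on the plane, or (ii) it vanishes off $[0,1]^2$ and has such derivatives in the interior of that square.

a3. $w(-u)=w(u)$.

a4. The function $a$ is bounded and integrable. It may change sign.

These are the assumptions of [10] without the positivity of $f$, the definiteness of the moment matrix of $w$, or the restriction on the discontinuities of $a$.

**THEOREM 1.** *Assume* a1–a4, *and let $nb^2\to\infty$ and $b=o(n^{-1/5})$.*

*In case* (i) *of* a2, *$Z_n$ converges in distribution to $N(0,\sigma^2)$.*

*In case* (ii), *the same conclusion holds if and only if*

$$
EZ_n\to0\quad\text{and}\quad EL_n^2\to0,\qquad\text{where } L_n=2nb\int(f_n-Ef_n)(Ef_n-f)\,a\,dx.\tag{4}
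$$

*Condition* (4) *holds if $a$ vanishes near the boundary of the square, or more generally if $|a(x)|\le Cd(x)^3$, where $d(x)$ is the distance to that boundary. It fails for every admissible bandwidth sequence when $f$ and $a$ are the indicator of $[0,1]^2$ and $w$ is the indicator of $[-\frac12,\frac12]^2$.*

No condition like (4) is imposed in [10], where the bias is taken to be $O(b^2)$ even at the edge of the square. The printed theorem is thus false in case (ii) without a further hypothesis. Theorem 1 covers every instance in which it is true.

**THEOREM 2.** *Let $f(x)=g(x_1)h(x_2)$ and $w(u)=w_1(u_1)w_2(u_2)$. Suppose that the marginal densities $g,h$ and the function $a$ are bounded, and that $w_1,w_2\in L^1\cap L^2$ have integral one. Let $g_n,h_n$ be the marginal estimates with weight functions $w_1,w_2$ and bandwidth $b$. If $b\to0$ and $nb^2\to\infty$, then*

$$
b^{-1}\Big\{nb^2\int[f_n(x)-g_n(x_1)h_n(x_2)]^2a(x)\,dx-A(n)\Big\}
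$$

*converges in distribution to $N(0,\sigma^2)$, where*

$$
A(n)=n^2b^2\int \operatorname{Var}g_n(x_1)\,\operatorname{Var}h_n(x_2)\,a(x)\,dx.\tag{5}
$$

*If* a1, a2(i), a3 *and* a4 *also hold, then*

$$
A(n)=\int fa\,dx\int w^2\,du-b\int\Big[g(x_1)\int w_2^2+h(x_2)\int w_1^2\Big]fa\,dx+O(b^2).\tag{6}
$$

Expansion (6) corrects formula (7) of [10], both in the leading term and in the terms of order $b$. The bandwidth restrictions for this statistic were relaxed earlier by Rosenblatt and Wahlen [11]. Theorem 2 is included for its short proof, with no claim of priority.

**COROLLARY 1.** *In dimension $k$, assume the analogues of* a1, a2(i), a3 *and* a4, *and let $nb^k\to\infty$ and $b=o(n^{-2/(8+k)})$. Then*

$$
b^{-k/2}\Big\{nb^k\int(f_n-f)^2a\,dx-\iint w(u)^2f(x-bu)a(x)\,du\,dx\Big\}
$$

*converges in distribution to $N(0,\sigma^2)$. For $k\le3$ the double integral may be replaced by $\int fa\int w^2$.*

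The bandwidth conditions in the corollary are those of [10]. They are compatible when $k\le7$.

**2. Proofs.** We begin with two lemmas on random vectors. Together with parts A and B they prove the limit theorem. Part C examines condition (4), and parts D and E give the remaining results. The letter $C$ denotes constants independent of $n$.

Let $\xi,\xi_1,\dots,\xi_n$ be independent, identically distributed vectors with mean zero in a real separable Hilbert space. Suppose that, for some $\varepsilon$ with $n^{-1/2}\le\varepsilon\le1$,

$$
\|\xi\|\le1,\qquad E\langle\xi,p\rangle^2\le\varepsilon^2\|p\|^2\quad\text{for every vector }p.\tag{7}
$$

Call a symmetric bilinear form $B$ *contractive* if $|B(p,q)|\le\|p\|\,\|q\|$. For such a form, $B(\cdot,p)$ is the inner product with a vector of norm at most $\|p\|$, so

$$
EB(\xi,p)^2\le\varepsilon^2\|p\|^2.\tag{8}
$$

For $m\le n$ put $S_m=n^{-1/2}(\xi_1+\dots+\xi_m)$. Then $E\|S_m\|^2\le1$.

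**LEMMA 1.** *Under* (7), *$\operatorname{Var}B(S_m,S_m)\le3\varepsilon^2$ for every contractive form $B$.*

Write

$$
B(S_m,S_m)=\frac1n\sum_{j\le m}B(\xi_j,\xi_j)+\frac2n\sum_{i<j\le m}B(\xi_i,\xi_j).\tag{9}
$$

The diagonal terms are independent, and the others have mean zero. In the product of an off-diagonal term with any different term, some $\xi_j$ occurs just once, so the product has mean zero. All the terms are therefore uncorrelated. Since $|B(\xi,\xi)|\le1$, and $EB(\xi_1,\xi_2)^2\le\varepsilon^2$ by (8), the variance is at most $n^{-1}+2\varepsilon^2\le3\varepsilon^2$. ∎

**LEMMA 2.** *Let $B$ be contractive, and let $\varepsilon$ and the law of $\xi$ depend on $n$, subject to* (7). *Suppose that $\varepsilon\to0$, $n\varepsilon^2\to\infty$ and*

$$
2\varepsilon^{-2}EB(\xi_1,\xi_2)^2\to\sigma^2.\tag{10}
$$

*Then $Q_n=\varepsilon^{-1}[B(S_n,S_n)-EB(\xi,\xi)]$ converges in distribution to $N(0,\sigma^2)$.*

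Put $\delta=(n\varepsilon^2)^{-1/2}$, so that $\delta\to0$. The centered diagonal terms of (9) contribute to $Q_n$ a variable of variance at most $\delta^2$. It is therefore enough to treat

$$
W=\frac1{n\varepsilon}\sum_{i\ne j}B(\xi_i,\xi_j).
$$

Separate the last observation by writing

$$
W=W'+2Y,\qquad Y=\delta B(\xi_n,S),\qquad S=S_{n-1}.
$$

Neither $W'$ nor $S$ involves $\xi_n$. If $E'$ denotes expectation over $\xi_n$ alone, then $E'Y=0$ and

$$
V:=nE'Y^2=\tilde B(S,S),\qquad\text{where }\ \tilde B(p,q)=\varepsilon^{-2}E[B(\xi,p)B(\xi,q)].\tag{11}
$$

By (8) and the Schwarz inequality, *the form $\tilde B$ is again contractive*. Thus $V\le\|S\|^2$, and the mean

$$
v=EV=(1-n^{-1})\,\varepsilon^{-2}EB(\xi_1,\xi_2)^2
$$

lies in $[0,1]$ and tends to $\sigma^2/2$. Lemma 1 applied to $\tilde B$ gives

$$
E|V-v|\le2\varepsilon.\tag{12}
$$

Lemma 1 applied to the inner product gives $E\|S\|^4\le1+3\varepsilon^2\le4$. Since $|Y|\le\delta\|S\|$,

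$$
nE|Y|^3\le\delta E[\|S\|V]\le\delta\,(E\|S\|^2\,E\|S\|^4)^{1/2}\le2\delta.\tag{13}
$$

Now let $\varphi(t)=Ee^{itW}$. The double sum $W$ has $n$ rows, and $Y$ is the last of them. By symmetry, $E[We^{itW}]=nE[Ye^{itW}]$. Using $|e^{2itY}-1-2itY|\le2t^2Y^2$ and integrating first over $\xi_n$, we obtain

$$
\varphi'(t)=inE[e^{itW'}Ye^{2itY}]=-2tE[Ve^{itW'}]+r,\qquad |r|\le2t^2nE|Y|^3\le4t^2\delta.\tag{14}
$$

In the last expectation, replacing $V$ by $v$ causes an error of at most $2\varepsilon$, by (12). Then replacing $W'$ by $W$ causes an error of at most $2|t|E|Y|\le2|t|\delta$. Hence

$$
|\varphi'(t)+2vt\varphi(t)|\le4|t|\varepsilon+8t^2\delta.
$$

Since $\varphi(0)=1$,

$$
|\varphi(t)-e^{-vt^2}|=\Big|\int_0^te^{v(s^2-t^2)}[\varphi'(s)+2vs\varphi(s)]\,ds\Big|\le2t^2\varepsilon+3|t|^3\delta.\tag{15}
$$

Thus $\varphi(t)\to e^{-\sigma^2t^2/2}$ for every $t$, and Lévy's continuity theorem applies. ∎

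Rescaling $\xi$ and $B$ shows that Lemma 2 remains true if the bounds in (7) and the bound on $B$ hold only up to constant factors independent of $n$.

A. *The estimate as a sum of vectors.* It is no harder to work in $R^k$. Set $\varepsilon=b^{k/2}$, and replace the factors $b^2$ and $b^{-1}$ in (1) and (2) by $\varepsilon^2$ and $\varepsilon^{-1}$. In this part we assume only that $f$ and $a$ are bounded, $w\in L^1\cap L^2$, $b\to0$ and $nb^k\to\infty$.

The Hilbert space is $L^2(R^k)$, which contains $f$, and $B(p,q)=\int pqa\,dx$. Put

$$
\xi_j(x)=\varepsilon^{-1}w\Big(\frac{x-X_j}b\Big)-\varepsilon\bar f(x),\qquad \bar f(x)=Ef_n(x)=\int w(u)f(x-bu)\,du.\tag{16}
$$

These vectors have mean zero, and $S_n=n^{1/2}\varepsilon(f_n-\bar f)$. Minkowski's inequality gives $\|\bar f\|\le\|w\|_1\|f\|$ and $\|\rho\|\le\|w\|_1\|w\|$.

The first term of $\xi_j$ has norm $\|w\|$, and the term subtracted is its mean, so $\|\xi_j\|\le2\|w\|$. Next, $\langle\xi_j,p\rangle$ is obtained by centering $\varepsilon\int w(u)p(X_j+bu)\,du$. By the Schwarz inequality,

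$$
E\langle\xi_j,p\rangle^2\le\varepsilon^2\|w\|_1\int|w(u)|\,E[p(X_j+bu)^2]\,du\le\varepsilon^2\|w\|_1^2(\sup f)\|p\|^2.
$$

Thus (7) holds up to constants.

To verify (10), consider the covariance

$$
c(x,z)=E[\xi(x)\xi(x+bz)]=\int w(u)w(u+z)f(x-bu)\,du-\varepsilon^2\bar f(x)\bar f(x+bz).\tag{17}
$$

Minkowski's inequality, continuity of translation in $L^2$ and dominated convergence give

$$
\|c(x,z)-f(x)\rho(z)\|_{L^2(dx\,dz)}\le\|w\|\int|w(u)|\,\|f(\cdot-bu)-f\|\,du+\varepsilon\|\bar f\|^2\to0.\tag{18}
$$

By Fubini's theorem and a change of variable,

$$
\varepsilon^{-2}EB(\xi_1,\xi_2)^2=\iint c(x,z)^2a(x)a(x+bz)\,dx\,dz.\tag{19}
$$

Since $a$ is bounded, (18) allows us to replace $c(x,z)^2$ by $f(x)^2\rho(z)^2$ with error $o(1)$. For each $z$, continuity of translation in $L^1$ gives

$$
\int f(x)^2a(x)a(x+bz)\,dx=\int(f^2a)(x-bz)\,a(x)\,dx\to\int f^2a^2\,dx,
$$

and these integrals are uniformly bounded. Dominated convergence now yields (10), with $\sigma^2$ as in (3). By Lemma 2, $Q_n$ converges in distribution to $N(0,\sigma^2)$.

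B. *The bias.* Let

$$
\beta=\bar f-f,\qquad \gamma(x)=\int w(u)^2[f(x-bu)-f(x)]\,du.
$$

We have $n^{1/2}\varepsilon(f_n-f)=S_n+n^{1/2}\varepsilon\beta$ and $EB(\xi,\xi)=\int c(x,0)a(x)\,dx$. Expanding the square in (2) therefore gives

$$
Z_n=Q_n+L_n+EZ_n,\qquad L_n=2\sum_{j=1}^n\langle\xi_j,\beta a\rangle,\tag{20}
$$

with

$$
EZ_n=n\varepsilon\int\beta^2a+\varepsilon^{-1}\int\gamma a-\varepsilon\int\bar f^2a,\qquad EL_n^2\le Cn\varepsilon^2\int\beta^2|a|.\tag{21}
$$

The last inequality is (7) with $p=\beta a$. For $k=2$ we have $\varepsilon=b$, and $L_n$ is the variable in (4). So (4) implies the asserted convergence of $Z_n$ in both cases of a2.

In case (i), the first moments of $w$ and $w^2$ vanish by a3, and Taylor's formula shows that $\beta$ and $\gamma$ are uniformly $O(b^2)$. As $a$ is integrable,

$$
\int\beta^2|a|=O(b^4),\qquad\int|\gamma a|=O(b^2).\tag{22}
$$

For $k=2$ it follows that $EZ_n=O(nb^5+b)\to0$ and $EL_n^2=O(nb^6)\to0$. This proves Theorem 1 in case (i).

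C. *The edge of the square.* Let $k=2$ and assume case (ii). Taylor's formula still applies wherever $d(x)>b$. The remaining set has area $O(b)$, and $\beta$ and $\gamma$ are bounded on it. If $|a|\le Cd^3$, this set contributes $O(b^4)$ to each integral in (22). Thus (22) persists and (4) follows.

To prove that (4) is necessary, suppose that $Z_n$ converges in distribution to $N(0,\sigma^2)$. Then $R=L_n+EZ_n=Z_n-Q_n$ is bounded in probability. The summands of $L_n$ are independent, centered and uniformly bounded, so $EL_n^4\le3(EL_n^2)^2+CEL_n^2$. Consequently $ER^4\le C(1+ER^2)^2$. The Paley–Zygmund inequality

$$
P\big(R^2\ge\tfrac12ER^2\big)\ge\frac{(ER^2)^2}{4ER^4}
$$

now shows that $ER^2$ cannot tend to infinity along a subsequence. Hence $ER^4$ is bounded, and $R^2$ is uniformly integrable.

The off-diagonal part $W$ of $Q_n$ converges in distribution to $N(0,\sigma^2)$, and $EW^2=2v\to\sigma^2$. So $W^2$ is uniformly integrable as well. Since $W+R-Z_n\to0$ in probability, it follows that $E(W+R)^2\to\sigma^2$. But $EWR=0$, because each term of the product contains some $\xi_j$ just once. Therefore $ER^2=EL_n^2+(EZ_n)^2\to0$, which is (4).

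Finally, take $f$, $a$ and $w$ to be the indicators named in Theorem 1. On the strip $(0,b/4)\times(0,1)$ we have $\bar f\le\frac34$, so $\int\beta^2a\ge b/64$. Also $\gamma=\beta$ vanishes where $d(x)>b$, so $\int\gamma a=O(b)$. By (21),

$$
EZ_n\ge nb^2/64-C\to\infty.
$$

All assertions of Theorem 1 are now established. ∎

D. *Other dimensions.* By (20) and (21), the statistic of Corollary 1 equals

$$
Q_n+L_n+n\varepsilon\int\beta^2a-\varepsilon\int\bar f^2a.
$$

The bounds (22) hold in every dimension, and $n\varepsilon b^4=nb^{(8+k)/2}\to0$. Hence all terms after $Q_n$ tend to zero in probability. Changing the centering to $\int fa\int w^2$ adds $\varepsilon^{-1}\int\gamma a=O(b^{2-k/2})$, which tends to zero for $k\le3$. ∎

E. *The test of independence.* Under the hypotheses of Theorem 2, let $\eta_j$ and $\zeta_j$ be the one-dimensional vectors (16) formed from the two coordinates of $X_j$, with weight functions $w_1$ and $w_2$. They are independent. We apply Lemma 2 with $\varepsilon=b$, the same form $B$, and the new mean zero vectors

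$$
\xi_j(x)=\eta_j(x_1)\zeta_j(x_2).
$$

The norm $\|\xi\|=\|\eta\|\,\|\zeta\|$ is bounded. Using the covariance bound of part A first for $\eta$, with $\zeta$ fixed, and then for $\zeta$, we get

$$
E\langle\xi,p\rangle^2\le Cb\int E\langle\zeta,p(x_1,\cdot)\rangle^2\,dx_1\le C^2b^2\|p\|^2.
$$

The covariance $E[\xi(x)\xi(x+bz)]$ is the product of the two one-dimensional covariances. By (18) it tends to $f(x)\rho(z)$ in $L^2(dx\,dz)$, and (10) follows from (19) as before. Moreover $E\eta(x_1)^2=nb\operatorname{Var}g_n(x_1)$, and likewise for $\zeta$, so $EB(\xi,\xi)=A(n)$. Thus $b^{-1}[B(S_n,S_n)-A(n)]$ converges in distribution to $N(0,\sigma^2)$.

At each point $x$, the difference $f_n-g_nh_n$ is a sample covariance, and is unchanged when the two variables are centered. Writing $\bar\eta,\bar\zeta$ for the sample means, we therefore have

$$
n^{1/2}b\,(f_n-g_nh_n)=S_n-D,\qquad D(x)=n^{1/2}\bar\eta(x_1)\bar\zeta(x_2).
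$$

By independence, $E\|D\|^2=nE\|\bar\eta\|^2E\|\bar\zeta\|^2=O(n^{-1})$. Hence

$$
E|B(S_n-D,S_n-D)-B(S_n,S_n)|\le CE\big[\|D\|(2\|S_n\|+\|D\|)\big]=O(n^{-1/2})=o(b).
$$

This gives the limit law in Theorem 2.

Under the additional assumptions, $g$ and $h$ inherit bounded derivatives from $f$, and $w_1,w_2$ are symmetric with bounded support. Taylor's formula in (17) then gives, uniformly,

$$
E\eta(x_1)^2=g(x_1)\int w_1^2-b\,g(x_1)^2+O(b^2).
$$

Multiplying by the corresponding expansion for $\zeta$ and integrating against $a$ yields (6). ∎

**3. A comparison with earlier proofs.** The proof in [10] replaces $n$ by a Poisson variable and bounds the resulting error by a long moment expansion. It then cuts the plane into blocks separated by thin strips, computes fourth moments of the blocks, and applies Liapunov's theorem. Robins, Li, Tchetgen Tchetgen and van der Vaart [9] obtain independent blocks for related quadratic statistics by conditioning on a partition instead.

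The simplest earlier proof known to us is Hall's [5]. He shows that a degenerate $U$-statistic with kernel $H=H_n$ is asymptotically normal if

$$
\frac{EG(X_1,X_2)^2+n^{-1}EH(X_1,X_2)^4}{[EH(X_1,X_2)^2]^2}\to0,\qquad G(x,y)=E[H(X_1,x)H(X_1,y)].
$$

That route has three layers. The first is Brown's martingale central limit theorem [3]. The second is the verification of its hypotheses, by expanding fourth moments of the martingale differences and the variance of their summed conditional variances. The third is the estimation of $EH^4$ and $EG^2$ for the density estimate. Peng and Schick [7] study quadratic forms in sums of vectors of growing dimension, which is the viewpoint taken here, and they too rely on a martingale central limit theorem.

Stein's method [12] has been used in place of martingales by Rinott and Rotar [8] and Döbler and Peccati [4], through exchangeable pairs. Liu [6] uses it through the decompositions of Barbour, Karoński and Ruciński [1], and his argument, designed for dependent data, is the closest in method to Lemma 2. The bounds in [4] and [6] are expressed through Hall's fourth-order quantities or similar ones, which must still be estimated in an application.

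Several ingredients of our proof come from this literature. Removing the terms that contain one observation and expanding in them is the device of [12] and [1]. Turning the result into a differential equation for the characteristic function is due to Tikhomirov [13]. The separation into bias, linear, diagonal and off-diagonal terms is as in [5], and $\varepsilon^2\tilde B$ corresponds to Hall's $G$. For $\sigma>0$, Lemma 2 can be deduced from his theorem, which applies to more general kernels.

The simplification lies in (11)–(13). Passing from $B$ to $\tilde B$ preserves contractivity, so the conditional variance needs no calculation of its own. The inequality $|Y|\le\delta\|S\|$ reduces the Taylor remainder to the same variance lemma. Exchangeability leaves one increment to examine instead of $n$ different ones. Apart from the limiting variance and the bias, all that must be checked about the density estimate is the pair of bounds (7). The two error terms in (15) then correspond to the two conditions $b\to0$ and $nb^2\to\infty$.
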